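\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{scenario}[theorem]{Scenario}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\bb}{\mathbf b}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\wb}{\mathbf w}
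\newcommand{\xb}{\mathbf x}
\newcommand{\yb}{\mathbf y}
\newcommand{\zb}{\mathbf z}
\newcommand{\beps}{\boldsymbol\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{A Chart-Free Proof of the Generalization Bounds for Denoising Autoencoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yan, Lai, and Liao recently bounded the reconstruction error of a denoising autoencoder trained on $n$ samples from a $d$-dimensional manifold in $\RR^D$ under Gaussian noise. Their proof builds an atlas and a partition of unity on a tubular neighborhood, and then approximates the resulting maps by ReLU networks. We give a short proof that needs none of these constructions. Our encoder returns the index of an almost nearest point in a finite net of the manifold, computed as a difference quotient of a minimum of affine functions. Our decoder is the polygonal path through the net. The proof recovers their theorem with the same hypotheses and within the same network budgets. It also reduces the statistical term from $D^2\log^3D\;n^{-2/(d+2)}\log^4n$ to $D^2n^{-2/(d+2)}\log^2(nD)$ and allows any latent dimension, including one. Their theorems for separated and intersecting unions of manifolds follow from the same networks and the triangle inequality.
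\end{abstract}

\noindent\textbf{Keywords:} denoising autoencoder, manifold hypothesis, generalization error, vector quantization, ReLU networks

\section{Introduction}

An autoencoder passes data through a narrow latent layer and is trained to rebuild them on the other side. In the denoising variant \cite{vincent}, it receives a corrupted input and is scored against the clean one. When the clean data lie on a $d$-dimensional manifold in $\RR^D$, one expects the error to decay with the sample size $n$ at a rate whose exponent involves only $d$.

Yan, Lai, and Liao \cite{YLL} proved this for isotropic Gaussian noise. Their bound is the sum of a statistical term of order $n^{-2/(d+2)}\log^4n$, a term due to the tangential part of the noise, and a Gaussian tail. Most of the work lies in exhibiting one good encoder--decoder pair. For this they use the theory of chart autoencoders \cite{schonsheck} developed by Liu, Havrilla, Lai, and Liao \cite{liu}, which in turn rests on a construction of Cloninger and Klock \cite{cloninger}. A partition of unity is built on a tube around the manifold and regrouped along two nested atlases, and the charts and their inverses are extended beyond their domains. The local coordinates of the projection, the partition functions, the inverse charts, and the products that join them are then each approximated by networks.

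In this paper, we replace that construction by two explicit formulas. Let $\vb_1,\dots,\vb_N$ be a fine net of the manifold, listed in any order. For fixed $\yb$, the function
\[
t\longmapsto\min_{1\le j\le N}\bigl\{\|\yb-\vb_j\|^2+tj/N\bigr\}
\]
is piecewise linear with at most $N$ pieces, and its slope $j/N$ identifies the minimizing index. Our encoder is a difference quotient of this function over a short interval near $t=0$. Our decoder is the polygonal path that visits $\vb_j$ at time $j/N$. ReLU networks compute both exactly. Most short intervals contain no breakpoint, so on average over the interval the autoencoder acts as a nearest-neighbor rule. That is enough for a bound on the expected error.

Several ingredients have precedents. The closest one we know is due to Fukumizu et al.\ \cite[Theorem D.30]{fukumizu}, who approximate a manifold-valued proximal map by scoring the points of a net and computing the least score with a ReLU network of logarithmic depth. Fu et al.\ \cite[Theorem F.13]{fu} approximate the projection by averaging nearly minimizing candidates. Neither result has to pass through a latent layer of prescribed dimension. Encoding a cell by one scalar and decoding by table lookup is familiar in approximation theory \cite{shen,park}, and polygonal paths with a scalar input serve as generators in \cite{yang}. Quantization of manifold data is analyzed in \cite{canas}. Kvalheim and Sontag \cite{kvalheim} showed that the topological obstructions to autoencoding disappear once a set of small measure is given up. Reading a minimizer from the derivative of the minimum value is the classical envelope principle \cite{danskin}. Our statistical step is standard: it combines the risk decomposition of \cite{liu,YLL} with a discretization of the parameters as in \cite{schmidt}. What we add is the difference-quotient encoder with its averaging argument, and the observation that it suffices for all three theorems of \cite{YLL}.

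No lemma of \cite{YLL,liu,cloninger} and no neural approximation theorem is used. We quote only three classical estimates: Federer's inequality for the reach, a lower bound on the volume of small balls in a manifold, and a $\chi^2$ tail bound.

Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:main} states the results. They are proved in Section~\ref{sec:proofs} from four short lemmas, whose complete proofs form Appendix~\ref{sec:appendix}.

\medskip
\noindent\textbf{Notation:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. The indicator of an event $E$ is $\mathbf 1_E$. We always assume $n\ge2$ and $D>d\ge1$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Manifolds, reach, and nets}

As in \cite{YLL}, a manifold $\cM\subset\RR^D$ is compact, smooth, embedded, and without boundary. We write $d$ for its dimension, $|\cM|$ for its volume, and $T_\xb\cM$ for its tangent space at $\xb$.

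\begin{definition}[Reach \cite{federer}]
The \emph{reach} $\tau_\cM$ is the largest $\tau$ such that every point at distance less than $\tau$ from $\cM$ has a unique nearest point in $\cM$.
\end{definition}

The reach of such a manifold is positive. Let $0<\tau\le\tau_\cM$. Federer's inequality \cite[Theorem 4.18]{federer} states that $\dist(\ub-\xb,T_\xb\cM)\le\|\ub-\xb\|^2/(2\tau)$ for all $\xb,\ub\in\cM$. We use it in the form
\begin{equation}\label{eq:reach}
2\,|\langle\wb,\ub-\xb\rangle|\le q\|\ub-\xb\|^2
\qquad\text{whenever }\xb,\ub\in\cM,\quad\wb\perp T_\xb\cM,\quad\|\wb\|\le q\tau .
\end{equation}

An \emph{$h$-net} of $\cM$ is a subset of $\cM$ that has a point within Euclidean distance $h$ of every point of $\cM$. Let $\omega_d$ be the volume of the unit ball of $\RR^d$. By \cite[Lemma 5.3]{niyogi}, a ball of radius $r<\tau/2$ centered on $\cM$ meets $\cM$ in volume at least $\cos^d(\arcsin\frac r{2\tau})\,\omega_dr^d\ge\omega_d(r/2)^d$. A maximal $h$-separated subset of $\cM$ is an $h$-net, and the open balls of radius $h/2$ around its points are disjoint. Hence, for $0<h<\tau$,
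\begin{equation}\label{eq:net}
\cM\text{ has an $h$-net with at most }\ \omega_d^{-1}|\cM|\,(4/h)^d\ \text{ points.}
\end{equation}

\subsection{Neural networks}

\begin{definition}
A ReLU network with $L$ layers is a composition of $L$ affine maps $\ub\mapsto W_i\ub+\bb_i$, with $a\mapsto a_+$ applied coordinatewise after each map but the last. Its \emph{parameters} are the entries of the $W_i$ and $\bb_i$, and its \emph{width} is the largest output dimension of these maps. The class $\cF(d_1,d_2;L,p,K,\kappa,R)$ consists of the networks $f:\RR^{d_1}\to[-R,R]^{d_2}$ with $L$ layers, width at most $p$, and at most $K$ nonzero parameters, all in $[-\kappa,\kappa]$.
\end{definition}

\section{Denoising autoencoders and their generalization error}\label{sec:main}

\subsection{Denoising autoencoder}

Given pairs $\cS=\{(\yb_i,\xb_i)\}_{i=1}^n$ of noisy and clean samples, consider the encoder and decoder classes
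\begin{equation}\label{eq:classes}
\cF^{\cE}=\cF(D,m;L_\cE,p_\cE,K_\cE,\kappa_\cE,R_\cE),
\qquad
\cF^{\cD}=\cF(m,D;L_\cD,p_\cD,K_\cD,\kappa_\cD,B),
\end{equation}
where $m$ is the latent dimension and $B$ bounds the coordinates of the clean data. Put $\cF^{\cG}=\{\cD\circ\cE:\cE\in\cF^\cE,\ \cD\in\cF^\cD\}$. The trained autoencoder $\widehat\cG$ is any global minimizer over $\cF^\cG$ of
\[
\cR_\cS(\cG)=\frac1n\sum_{i=1}^n\|\cG(\yb_i)-\xb_i\|^2 .
\]

\begin{definition}
Let $c\ge2$. The classes \eqref{eq:classes} are \emph{$c$-admissible} if $1\le m\le p_\cE$, $R_\cE\ge1$, and, for both $*=\cE$ and $*=\cD$,
\begin{equation}\label{eq:size}
L_*\ge c\log(nD),\qquad
p_*\ge cDn^{\frac d{d+2}},\qquad
K_*\ge cDn^{\frac d{d+2}}+L_*,\qquad
\kappa_*\ge cn^{\frac1{d+2}} .
\end{equation}
They are \emph{minimal} if these are equalities, up to rounding. With $L,p,K,\kappa$ denoting the larger of the encoder and decoder values, we set
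\[
\Gamma=\frac{DKL\log(p\kappa)}{n}.
\]
\end{definition}

Since $d\ge1$, admissible classes satisfy
\begin{equation}\label{eq:gamma}
\log n\le2\log(p\kappa)
\qquad\text{and}\qquad
\Gamma\ge D^2n^{-\frac2{d+2}}\ge D/n .
\end{equation}

\subsection{Data setting}

\begin{setting}\label{set:data}
The clean sample $\xb$ has a distribution $\mu$ supported on a set $\cM\subset[-B,B]^D$. The observation is $\yb=\xb+\beps$, where $\beps\sim\mathcal N(0,\frac{\sigma^2}DI_D)$ is independent of $\xb$. The training set $\cS$ consists of $n$ independent copies of $(\yb,\xb)$.
\end{setting}

The risk of a map $\cG$ is $\cR(\cG)=\EE\|\cG(\yb)-\xb\|^2$, and our goal is to bound $\EE_\cS\cR(\widehat\cG)$. The inequality of Laurent and Massart \cite[Lemma 1]{laurent} states that $\PP(\chi^2_D\ge D+2\sqrt{Dt}+2t)\le e^{-t}$ for $t>0$. For $\rho>\sigma$, solving $D+2\sqrt{Dt}+2t=D\rho^2/\sigma^2$ for $t$ gives
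\begin{equation}\label{eq:tail}
\PP(\|\beps\|\ge\rho)\le\Psi(\rho):=\exp\Biggl[-\frac D4\Biggl(\sqrt{\frac{2\rho^2}{\sigma^2}-1}-1\Biggr)^2\Biggr].
\end{equation}

\subsection{Single manifold}

\begin{scenario}[Single manifold]\label{sc:single}
The set $\cM$ is a $d$-dimensional manifold.
\end{scenario}

\begin{theorem}\label{thm:single}
In Setting~\ref{set:data} and Scenario~\ref{sc:single}, let $0<q<1$ and $\sigma<q\tau_\cM$. There are constants $c$ and $C$, depending only on $d,B,q,\tau_\cM$, and $|\cM|$, such that for all $c$-admissible classes
\begin{equation}\label{eq:single}
\EE_\cS\cR(\widehat\cG)\le C\,\Gamma+\frac4{(1-q)^2}\,\frac{d\sigma^2}D+8DB^2\,\Psi(q\tau_\cM).
\end{equation}
For the minimal classes, $\Gamma=O\bigl(D^2n^{-2/(d+2)}\log^2(nD)\bigr)$.
\end{theorem}

Theorem~\ref{thm:single} contains the main theorem of \cite[Section 3.3]{YLL}, as the following comparison shows.

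\begin{itemize}
\item[(i)] \textbf{Architecture.} That theorem takes $m=C_\cM(d+1)$, where $C_\cM$ is a number of charts, and $R_\cE=\max\{\tau_\cM/4,1\}$. Its size budgets are
\begin{gather*}
L_\cE,L_\cD=O(\log^2n+\log D),\qquad p_\cE,p_\cD=O(Dn^{\frac d{d+2}}),\\
K_\cE=O\bigl((D\log D)\,n^{\frac d{d+2}}\log^2n\bigr),\qquad K_\cD=O\bigl(Dn^{\frac d{d+2}}\log^2n+D\log D\bigr),\\
\kappa_\cE=O(n^{\frac2{d+2}}),\qquad\kappa_\cD=O(n^{\frac1{d+2}}).
\end{gather*}
Its constants may depend on $C_\cM$, so we may take $c\ge m$. The minimal classes with this $m$ and $R_\cE$ then meet every budget.

\item[(ii)] \textbf{Statistical term.} The first term in \cite{YLL} is $C(D^2\log^3D)\,n^{-2/(d+2)}\log^4n$. It dominates ours, because $\log(nD)=O(\log n\log D)$.

\item[(iii)] \textbf{Noise terms.} The tangential term is the same as in \cite{YLL}. The tail term has $8DB^2$ in place of $12DB^2$.
\end{itemize}

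\begin{remark}
The $O(\cdot)$ conditions of \cite{YLL} assert that a suitable architecture exists within the budgets. They cannot refer to all such architectures, since $K_\cD=0$ is one of them. Theorem~\ref{thm:single} gives their bound for many choices besides the minimal one. For instance, either the depths or the numbers of nonzero parameters may be raised to the top of their budgets. If both are raised, $\Gamma$ carries $\log^5n$, and we claim no more for those classes. The covering bound displayed in \cite[Section 5.1, Step 4]{YLL} also yields $\log^5n$ on them, since its logarithm has order $KL\log(p\kappa)$.
\end{remark}

The proof, in Section~\ref{proof:single}, has four steps. Step~1 reduces the theorem to finding one network of small risk. Step~2 shows that an almost nearest point of a net is a good estimate of $\xb$. Step~3 builds a family of autoencoders, most of which return such a point. Step~4 averages over the family.

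\subsection{Separated union of manifolds}

\begin{scenario}[Separated union]\label{sc:sep}
The set $\cM$ is a finite union of $d$-dimensional manifolds $\cM_\ell$. With $\tau_*=\min_\ell\tau_{\cM_\ell}$, there is $\Delta>\tau_*$ such that $\dist(\cM_\ell,\cM_{\ell'})\ge2\Delta$ whenever $\ell\ne\ell'$.
\end{scenario}

\begin{theorem}\label{thm:sep}
In Setting~\ref{set:data} and Scenario~\ref{sc:sep}, let $0<q<1$ and $\sigma<q\tau_*$. Then the conclusion of Theorem~\ref{thm:single} holds with $\tau_*$ in place of $\tau_\cM$. The constants depend only on $d,B,q,\tau_*,\Delta$, and $\sum_\ell|\cM_\ell|$.
\end{theorem}

\subsection{Intersecting union of manifolds}

\begin{scenario}[Intersecting union]\label{sc:int}
The set $\cM$ is a finite union of $d$-dimensional manifolds $\cM_\ell$, and $\cI=\bigcup_{\ell\ne\ell'}(\cM_\ell\cap\cM_{\ell'})$ is nonempty. Again $\tau_*=\min_\ell\tau_{\cM_\ell}$.
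\end{scenario}

For $r>0$ and $0<q<1$, let $\cI_r=\{\xb\in\cM:\dist(\xb,\cI)\le r\}$ and
\[
p_r=\mu(\cI_r),\qquad
2\Delta_r=\min_{\ell\ne\ell'}\dist(\cM_\ell\setminus\cI_r,\cM_{\ell'}),\qquad
\rho_r=\min\{q\tau_*,\Delta_r/2\}.
\]

\begin{theorem}\label{thm:int}
In Setting~\ref{set:data} and Scenario~\ref{sc:int}, suppose $\Delta_r>0$ and $\sigma<\rho_r$. There are constants $c$ and $C$, depending only on $d,B,q,\tau_*,\Delta_r$, and $\sum_\ell|\cM_\ell|$, such that for all $c$-admissible classes
\[
\EE_\cS\cR(\widehat\cG)\le C\,\Gamma+\frac{4(1-p_r)}{(1-q)^2}\,\frac{d\sigma^2}D+8DB^2\,\Psi(\rho_r)+8DB^2p_r .
\]
\end{theorem}

By the same comparison, Theorems~\ref{thm:sep} and~\ref{thm:int} contain the theorems of \cite[Sections 3.4 and 3.5]{YLL}.

\section{Proofs of the main results}\label{sec:proofs}

Throughout, $H=4DB^2$. This bounds the loss $\|\cG(\yb)-\xb\|^2$ of every $\cG\in\cF^\cG$, since $\cG(\yb)$ and $\xb$ both lie in $[-B,B]^D$.

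\subsection{Proof of Theorem~\ref{thm:single}}\label{proof:single}

\noindent\textbf{Step 1: Reduction to one good network.}
The first lemma involves no geometry. It is proved in Appendix~\ref{app:oracle}.

\begin{lemma}[Oracle inequality]\label{lem:oracle}
In Setting~\ref{set:data}, there is an absolute constant $C_0$ such that all admissible classes satisfy
\[
\EE_\cS\cR(\widehat\cG)\le2\inf_{\cG\in\cF^\cG}\cR(\cG)+C_0B(1+B+\sigma)\,\Gamma .
\]
\end{lemma}

\noindent\textbf{Step 2: Denoising with a finite codebook.}
Fix a codebook $\cV=\{\vb_1,\dots,\vb_N\}\subset[-B,B]^D$ and a scale $0<h\le1$, both to be chosen in Step~4. Repetitions are allowed, and $N\ge2$ is a power of two. Call a codeword $\vb\in\cV$ \emph{almost nearest} to $\yb$ if
\[
\|\yb-\vb\|^2\le\min_i\|\yb-\vb_i\|^2+h^2 .
\]
Write $\beps_T$ for the orthogonal projection of $\beps$ onto the tangent space at $\xb$. The next lemma is proved in Appendix~\ref{app:geom}.

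\begin{lemma}[Almost nearest codewords]\label{lem:geom}
Let $\cM$ be a manifold of reach at least $\tau$, and suppose that $\cV$ contains an $h$-net of $\cM$. Let $0<q<1$ and $\yb=\xb+\beps$, where $\xb\in\cM$ and $\|\beps\|\le q\tau$. If $\vb\in\cV\cap\cM$ is almost nearest to $\yb$, then
\begin{equation}\label{eq:geom}
\|\vb-\xb\|^2\le\frac{2\|\beps_T\|^2}{(1-q)^2}+\frac{6h^2}{1-q}.
\end{equation}
\end{lemma}

\noindent\textbf{Step 3: The encoders and the decoder.}
Let $J=nN$, $\delta=h^2/J$, and
\[
\Phi(\yb,t)=\min_{1\le j\le N}\bigl\{\|\yb-\vb_j\|^2+tj/N\bigr\}.
\]
Define scalar-valued encoders $\cE_1,\dots,\cE_J$ and one decoder by
\begin{equation}\label{eq:pair}
\cE_k(\yb)=\frac{\Phi(\yb,k\delta)-\Phi(\yb,(k-1)\delta)}{\delta},
\qquad
\cD(z)=\sum_{j=1}^N\bigl(1-|Nz-j|\bigr)_+\vb_j ,
\end{equation}
and put $\cG_k=\cD\circ\cE_k$. All slopes of $\Phi(\yb,\cdot)$ lie in $[0,1]$, so $\cE_k$ takes values in $[0,1]$. The hat functions in $\cD$ are nonnegative with sum at most $1$, so $\cD$ takes values in $[-B,B]^D$. Also $\cD(j/N)=\vb_j$. The next two lemmas are proved in Appendices~\ref{app:select} and~\ref{app:size}.

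\begin{lemma}[Selection]\label{lem:select}
For each $\yb\in\RR^D$, the point $\cG_k(\yb)$ is a codeword almost nearest to $\yb$ for all but at most $N$ of the $nN$ indices $k$.
\end{lemma}

\begin{lemma}[Exact realization]\label{lem:size}
Let $s=\lceil\log_2(D/\delta)\rceil$. The maps \eqref{eq:pair} are ReLU networks whose sizes are at most as follows.
\[
\begin{array}{c|cccc}
 &\text{layers}&\text{width}&\text{nonzero parameters}&\text{parameter size}\\\hline
\cE_k&\log_2N+1+s&3N&3N(D+7)+s&2(B^2+1)\\
\cD&d+2&\max\{N+2,D\}&(N+2)(D+d+2)&\max\{2,4B,N^{1/d}\}
\end{array}
\]
Either network can be deepened at the cost of one parameter, equal to $1$, per added layer.
\end{lemma}

\noindent\textbf{Step 4: Averaging.}
Take $h=h_0n^{-1/(d+2)}$ with $h_0=\min\{1,\tau_\cM/2\}$, and let $\cV$ be an $h$-net of $\cM$. By \eqref{eq:net}, we may take $N=O(n^{d/(d+2)})$. Then $N^{1/d}=O(n^{1/(d+2)})$ and $D/\delta=O(Dn^2)$, so $s=O(\log(nD))$, which is in turn $O(Dn^{d/(d+2)})$. Thus, for large $c$, the sizes in Lemma~\ref{lem:size} fit within \eqref{eq:size}, even after we deepen the networks to exactly $L_\cE$ and $L_\cD$ layers. Give the encoders $m-1$ additional zero outputs, which the decoder ignores. Then every $\cG_k$ belongs to $\cF^\cG$.

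Let $E=\{\|\beps\|<q\tau_\cM\}$. On $E$, every almost nearest codeword satisfies \eqref{eq:geom}. By Lemma~\ref{lem:select}, $\cG_k(\yb)$ is such a codeword for all but a fraction $1/n$ of the indices $k$. Bounding the loss by $H$ in all other cases gives the pointwise inequality
\[
\frac1J\sum_{k=1}^J\|\cG_k(\yb)-\xb\|^2
\le\frac{2\|\beps_T\|^2}{(1-q)^2}\,\mathbf 1_E+\frac{6h^2}{1-q}+\frac Hn+H\,\mathbf 1_{E^c}.
\]
The expectation of the left side is at least $\inf_{\cG\in\cF^\cG}\cR(\cG)$. By \eqref{eq:gamma}, the two middle terms on the right are $O(\Gamma)$. Since $\sigma<\tau_\cM$, Lemma~\ref{lem:oracle} yields
\begin{equation}\label{eq:master}
\EE_\cS\cR(\widehat\cG)\le C\,\Gamma+\frac4{(1-q)^2}\,\EE\bigl[\|\beps_T\|^2\mathbf 1_E\bigr]+8DB^2\,\PP(E^c).
\end{equation}
The tangent space has dimension $d$, so $\EE[\|\beps_T\|^2\mid\xb]=d\sigma^2/D$. Together with \eqref{eq:tail}, this proves \eqref{eq:single}. For the minimal classes, $K=O(Dn^{d/(d+2)})$, while $L$ and $\log(p\kappa)$ are $O(\log(nD))$. This gives the stated order of $\Gamma$. \qed

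\subsection{Proof of Theorems~\ref{thm:sep} and~\ref{thm:int}}

In Scenario~\ref{sc:sep}, put $\cU=\cM$ and $\rho=q\tau_*$. In Scenario~\ref{sc:int}, put $\cU=\cM\setminus\cI_r$, $\rho=\rho_r$, and $\Delta=\Delta_r$. In both cases $\sigma<\rho\le q\tau_*$ and $\rho<\Delta$. Moreover, each point of $\cU$ lies on one component and is at distance at least $2\Delta$ from all the others.

Repeat Step~4 with $h_0=\min\{1,\tau_*/2,\Delta-\rho\}$, with $\cV$ the union of $h$-nets of the components, and with
\[
E=\{\xb\in\cU,\ \|\beps\|<\rho\}.
\]
Some codeword is within $h$ of $\xb$, so any almost nearest codeword $\vb$ has $\|\yb-\vb\|\le\|\beps\|+2h$. On $E$ this gives
\[
\|\vb-\xb\|<2\rho+2h\le2\Delta .
\]
Hence $\vb$ lies on the same component as $\xb$, and Lemma~\ref{lem:geom} applied to that component gives \eqref{eq:geom}. Therefore \eqref{eq:master} holds as before. Finally,
\[
\EE\bigl[\|\beps_T\|^2\mathbf 1_E\bigr]\le\mu(\cU)\,\frac{d\sigma^2}D,
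\qquad
\PP(E^c)\le1-\mu(\cU)+\Psi(\rho),
\]
where $\mu(\cU)$ equals $1$ in the first scenario and $1-p_r$ in the second. \qed

\section{Conclusion}

The generalization bounds of \cite{YLL} hold because the trained autoencoder competes with a nearest-neighbor quantizer. The geometry enters only through the size of a net and Federer's inequality. The chart construction of \cite{liu,YLL} gives something that ours does not, namely a uniform approximation of the projection whose latent variables are local coordinates. That is of independent interest, but the bounds on the expected reconstruction error do not require it.

\appendix
\section{Proofs of auxiliary lemmas}\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{proof}
We first reduce to a finite class. Each $\cG\in\cF^\cG$ is a chain of $\Lambda=L_\cE+L_\cD\le2L$ affine maps, each followed by the ReLU or by the identity. Pad the hidden layers with zero units to width $p$. Since $m,D\le p$, all these chains then share the same $P\le\Lambda p(p+1)$ parameter positions, and each has at most $2K$ nonzero parameters.

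Put $A=(p+1)\kappa$, $\eta=(n\Lambda A^\Lambda)^{-1}$, and $Y=\max\{1,\|\yb\|_\infty\}$. Suppose that corresponding parameters of $\cG,\cG'\in\cF^\cG$ differ by at most $\eta\kappa$. By induction, their $i$th layer outputs on the input $\yb$ satisfy
\[
\|\ub_i\|_\infty\le A^iY,
\qquad
\|\ub_i-\ub_i'\|_\infty\le A\|\ub_{i-1}-\ub'_{i-1}\|_\infty+\eta A^iY\le i\eta A^iY .
\]
Thus $\|\cG(\yb)-\cG'(\yb)\|_\infty\le Y/n$. As $\|\cG(\yb)+\cG'(\yb)-2\xb\|_1\le4DB$, we obtain
\begin{equation}\label{eq:close}
\bigl|\,\|\cG(\yb)-\xb\|^2-\|\cG'(\yb)-\xb\|^2\bigr|\le4DBY/n .
\end{equation}
This holds for all $\yb\in\RR^D$, and $\EE Y\le1+B+\sigma$, so the noise need not be truncated.

Cut $[-\kappa,\kappa]$ into $\lceil2/\eta\rceil$ intervals of length at most $\eta\kappa$. The \emph{type} of a network lists the position and the interval of each nonzero parameter. Form $\cC\subset\cF^\cG$ by keeping one network of each type that occurs. Networks of the same type satisfy \eqref{eq:close}, and by \eqref{eq:gamma},
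\[
\log|\cC|\le2K\log\bigl(1+P\lceil2/\eta\rceil\bigr)=O\bigl(KL\log(p\kappa)\bigr)
\]
with an absolute constant.

Now let $Z(\cG)=\cR(\cG)-2\cR_\cS(\cG)$. Since $e^{-a}\le1-a/2$ on $[0,1]$, each fixed $\cG$ satisfies
\[
\EE\exp\bigl(-\|\cG(\yb)-\xb\|^2/H\bigr)\le1-\frac{\cR(\cG)}{2H}\le\exp\Bigl(-\frac{\cR(\cG)}{2H}\Bigr).
\]
By independence of the samples, $\EE_\cS\,e^{nZ(\cG)/(2H)}\le1$. Jensen's inequality then gives
\[
\EE_\cS\max_{\cG\in\cC}Z(\cG)\le\frac{2H}n\log\sum_{\cG\in\cC}\EE_\cS\,e^{nZ(\cG)/(2H)}\le\frac{2H}n\log|\cC| .
\]
Comparing $\widehat\cG$ with the member of $\cC$ of the same type through \eqref{eq:close}, we get
\[
\EE_\cS\cR(\widehat\cG)-2\,\EE_\cS\cR_\cS(\widehat\cG)
\le\frac{8DB^2\log|\cC|+12DB(1+B+\sigma)}n
\le C_0B(1+B+\sigma)\,\Gamma .
\]
Finally, $\EE_\cS\cR_\cS(\widehat\cG)\le\EE_\cS\cR_\cS(\cG)=\cR(\cG)$ for every $\cG\in\cF^\cG$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geom}}\label{app:geom}

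\begin{proof}
Let $\zb$ be a point of $\cM$ nearest to $\yb$, and let $\wb=\yb-\zb$. Then $\wb\perp T_\zb\cM$ and $\|\wb\|\le\|\beps\|\le q\tau$. By \eqref{eq:reach}, for every $\ub\in\cM$ the quantity
\[
\|\yb-\ub\|^2-\|\wb\|^2=\|\ub-\zb\|^2-2\langle\wb,\ub-\zb\rangle
\]
lies between $(1-q)\|\ub-\zb\|^2$ and $(1+q)\|\ub-\zb\|^2$. Use the lower bound for $\vb$ and the upper bound for a point of the net within $h$ of $\zb$. Since $\vb$ is almost nearest,
\[
(1-q)\|\vb-\zb\|^2\le(1+q)h^2+h^2\le3h^2 .
\]
Next, we argue as in Federer's Lipschitz estimate for the projection \cite[Theorem 4.8]{federer}. Take the inner product of $\zb-\xb=\beps_T+(\beps-\beps_T)-\wb$ with $\zb-\xb$. Applying \eqref{eq:reach} to $\beps-\beps_T$ at $\xb$ and to $\wb$ at $\zb$ gives
\[
\|\zb-\xb\|^2\le\|\beps_T\|\,\|\zb-\xb\|+q\|\zb-\xb\|^2,
\qquad\text{so}\qquad
\|\zb-\xb\|\le\frac{\|\beps_T\|}{1-q}.
\]
The lemma follows from $\|\vb-\xb\|^2\le2\|\zb-\xb\|^2+2\|\vb-\zb\|^2$.
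\end{proof}

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}

\begin{proof}
The function $\Phi(\yb,\cdot)$ is the lower envelope of $N$ lines, so it has at most $N-1$ breakpoints. Hence all but at most $N-1$ of the disjoint open intervals $((k-1)\delta,k\delta)$ contain no breakpoint. On the closure of such an interval, $\Phi(\yb,\cdot)$ agrees with a single line, say the $j$th. Then $\cE_k(\yb)=j/N$ and $\cG_k(\yb)=\vb_j$. Since $k\delta\le h^2$,
\[
\|\yb-\vb_j\|^2\le\Phi(\yb,k\delta)\le\min_i\|\yb-\vb_i\|^2+h^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}\label{app:size}

\begin{proof}
\emph{Encoder.} The term $\|\yb\|^2$ cancels in \eqref{eq:pair}. With $a_j(\yb,t)=(\|\vb_j\|^2-2\langle\vb_j,\yb\rangle+tj/N)/D$, we therefore have
\[
\cE_k(\yb)=\frac D\delta\Bigl[\min_ja_j(\yb,k\delta)-\min_ja_j(\yb,(k-1)\delta)\Bigr].
\]
For $0\le t\le1$, each $a_j$ is affine in $\yb$, with coefficients at most $B^2+1$ in absolute value. Compute the two minima side by side by the usual binary tree (see, e.g., \cite[Chapter 5]{petersen}), based on the identity
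\[
\min\{a,b\}=a_+-(-a)_+-(a-b)_+ .
\]
This takes $\log_2N$ layers with $3N,3N/2,\dots,6$ units. The bracket is nonnegative, so one further unit computes it. The first layer has at most $3N(D+1)$ nonzero parameters, each of size at most $2(B^2+1)$. There are fewer than $3N$ later units, and each has no bias and at most six nonzero weights, all $\pm1$. Finally, $s$ single-unit layers with weight $(D/\delta)^{1/s}\le2$ multiply the bracket by $D/\delta$.

\emph{Decoder.} Let $u_i=N(z-i/N)_+$ for $0\le i\le N+1$. Then $(1-|Nz-j|)_+=u_{j-1}-2u_j+u_{j+1}$. Setting $\vb_i=0$ for $i\notin\{1,\dots,N\}$, we get
\[
\cD(z)=\sum_{i=0}^{N+1}u_i\,(\vb_{i-1}-2\vb_i+\vb_{i+1}).
\]
One layer computes the numbers $(z-i/N)_+$, using at most $2(N+2)$ parameters of size at most $2$. Next, $d$ diagonal layers with weight $N^{1/d}$ produce the $u_i$. The output layer has $D(N+2)$ weights of size at most $4B$.

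\emph{Depth.} We have $\cE_k\ge0$, and $\cD(z)=\cD(z_+)$ because $\cD$ vanishes on $(-\infty,0]$. So adding single-unit layers of weight $1$ at the end of the encoder or at the start of the decoder changes neither map.
\end{proof}

\end{document}
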